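# Convergence rate of rational estimators and the complexity of factorable global optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The cost of estimating and globally minimizing a factorable function of $n$ variables is studied in terms of the length $L$ of its expression. Here common subexpressions are written out, and the argument of a nonmonotone univariate function counts twice. The univariate functions are assumed to be Lipschitz continuous and efficiently approximable by piecewise polynomials. Suppose that $n$, the number of required digits, and the bit lengths of the data, of the bounds on the factors and of the Lipschitz constants are polynomial in $L$. It is shown that rational estimators of degree $L^{O(\log L)}$ then reach the required accuracy on the entire host box, however deeply the expression is nested. Consequently, constrained programs can be solved to given optimality and feasibility tolerances, and convex envelopes can be evaluated to a given tolerance, in $L^{O(n\log L)}$ bit operations. Already for expressions in $+$, $\times$, $\exp$ and $\ln$, the degree bound is sharp up to the constant in the exponent. Under the exponential time hypothesis, so is the time bound for minimization, for every fixed $n$.

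**Keywords** Global optimization · Factorable function · Convergence rate · Convex envelope · Rational approximation · Computational complexity

## 1 Introduction

Deterministic global optimization solvers receive their functions in factorable form, i.e., as finite sequences of additions, multiplications and univariate functions. The relaxations by McCormick [11] follow such a sequence step by step and remain in the space of the original variables. They are therefore attractive for long expressions in few variables [14]. Behind this use lies the expectation that the exponential cost of global optimization is due to the number of variables and not to the length of the expression.

Bompadre and Mitsos [2] established how error bounds $\tau w(Y)^\gamma$, on boxes $Y$ of diameter $w(Y)$, pass through the three operations. They also proved that convex and concave estimators of a nonlinear $\mathcal C^2$ function have pointwise order $\gamma\le2$. Corresponding rules are now known for Taylor models [3], multivariate compositions [15] and separable estimators [23], and the effect of $\gamma$ and $\tau$ on branch-and-bound is analyzed in [7,22]. These results do not confirm the above expectation. Each composition can multiply $\tau$ by a Lipschitz constant, so the guaranteed work is exponential in the nesting depth. Moreover, the bounds are informative mainly on small boxes, and large host sets are raised as a question at the end of [2].

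Other available bounds are exponential too. Khovanskii's theory [10] bounds the number of components of a level set exponentially in the square of the number of transcendental factors. Replacing each factor by a rational function, following Newman [16], gives a degree exponential in the depth; see DasGupta and Schnitger [5] and Telgarsky [19]. The latter also shows that this is unavoidable when intermediate results are reused freely.

In this article the dependence on the length is shown to be quasi-polynomial. Let $L$ be the length of the expression written out as a tree, with arguments of nonmonotone functions counted twice. Let $S$ be the sum of the number of factors, the number of required binary digits, and the bit length of the data, bounds and Lipschitz constants. For Lipschitz continuous univariate functions with efficient piecewise polynomial approximations, we construct rational estimators of degree $S^{O(\log L)}$ on the whole host box. They yield global optimization, to given tolerances, in time $S^{O(n\log L)}$. The factor $\log L$ cannot be removed. A univariate expression in $\exp$ and $\ln$ can have $L^{\Omega(\log L)}$ global minima separated by barriers of constant height, and the exponential time hypothesis implies a matching lower bound on the time.

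The main step is a reduction of the depth to $O(\log L)$. For arithmetic expressions this is Brent's theorem [4], which relies on the fact that an expression is a linear fractional function of any single subexpression. Transcendental factors destroy this property, but the dependence remains *monotone*. We show that such a monotone function has a short approximate description, and that two descriptions can be composed in bounded depth while their sizes only add. The compositions are scheduled as in tree contraction [12,21]. The additivity of distortion that we use is a standard idea of one-dimensional dynamics [6]. To our knowledge, the resulting depth reduction and the matching bounds are new.

Section 2 fixes the setting. The composition rule for monotone functions is developed in Sect. 3 and is used in Sect. 4 to construct the estimators. Section 5 treats global optimization and envelopes, Sect. 6 proves sharpness, and Sect. 7 concludes.

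## 2 Basic concepts

We write $\log$ for $\log_2$, $t_+$ for $\max\{t,0\}$, and $[t]_I$ for the point of the interval $I$ nearest to $t$. Time is measured in bit operations.

### 2.1 Factorable functions

**Definition 1** (*Factorization*) Let $Z\subset\mathbb R^n$ be a box. A *factorization* of $f:Z\to\mathbb R$ is a list of functions $v_1,\dots,v_N=f$, called *factors*. The first $n$ are the variables. Each later $v_j$ is a rational constant or one of
$$v_p+v_q,\qquad v_pv_q,\qquad \max\{v_p,v_q\},\qquad F_j(v_p),\qquad p,q<j.$$
The *intrinsic function* $F_j$ is given with a compact interval $X_j\supset v_p(Z)$ and with the information whether it is monotone there. Variables and constants are called *leaves*.

Differences, quotients and minima are obtained with the intrinsic functions $-t$ and $1/t$.

**Definition 2** (*Length*) Put $\ell_j=1$ for a leaf and $\ell_j=1+\ell_p+\ell_q$ for a binary operation. For $v_j=F_j(v_p)$ put $\ell_j=1+\ell_p$ if $F_j$ is monotone on $X_j$, and $\ell_j=1+2\ell_p$ otherwise. The *length* of the factorization is $L=\max\{2,\ell_1,\dots,\ell_N\}$.

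For an expression tree with monotone intrinsic functions, $L$ is the number of nodes. The square of a factor that changes sign is charged like the product $v\cdot v$. Some such charge is necessary, since the $d$-fold iterate of $2t^2-1$ has $2^d$ zeros. In all cases $L\le2^N$.

**Assumption 1** An integer $B\ge1$ is given such that the following hold.

1. The constants and the endpoints of $Z$ and of the $X_j$ are fractions whose numerators and denominators have absolute value at most $2^B$.
2. $|v_j|\le2^B$ on $Z$. On $X_j$, the absolute value and the Lipschitz constant of $F_j$ are at most $2^B$.
3. The $F_j$ belong to a fixed library for which, given $\kappa$, a piecewise polynomial within $2^{-\kappa}$ of $F_j$ on $X_j$ can be computed in time polynomial in $B+\kappa$. Its knots and coefficients are rational, and it need not be continuous.

Given the first two items, the third holds for the usual functions. For $\exp$, use zero below $-\kappa$ and a Taylor polynomial above. For $\ln$, fixed rational powers, $\arctan$, $\tanh$ and $\operatorname{erf}$, use Taylor polynomials on the intervals $\pm[2^i,2^{i+1}]$ and a constant near zero. The absolute value is covered, and so are $\sin$ and $\cos$ on subintervals of $[-B,B]$.

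Throughout, the tolerance is $\varepsilon=2^{-k}$ with $k\ge1$, and
$$S=N+B+k.$$
Implied constants and polynomials depend only on the library.

### 2.2 Networks

**Definition 3** (*Network*) A *network* is an acyclic computation from inputs and rational constants. Its gates are reciprocals, and sums, products and maxima of any number of arguments. Its *size* is the number of gates and connections plus the bit length of the constants. Its *depth* is the largest number of gates on a path. It is *$V$-bounded* on a set of inputs if all its values are defined there and have absolute value at most $V$.

Minima and projections $[t]_I$ have networks of bounded depth. The same is true of sorting, with polynomial size. Indeed, the sum of the $i$ largest of $y_1,\dots,y_m$ equals
$$\min_l\Big\{iy_l+\sum_j(y_j-y_l)_+\Big\},$$
cf. [17], and the $i$th largest is the difference of two such sums. Sorting does not increase distances in the maximum norm.

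## 3 Chains of monotone functions

Assumption 1 is in force in this section.

### 3.1 Reduction to chains

A nonmonotone $F_j(v_p)$ is rewritten as $(F_j(v_p)+2^Bv_p)+(-2^B)v_p$, where the first term is a single nondecreasing intrinsic function of $v_p$. This multiplies $N$, $L$ and $B$ by at most 4. We may thus assume that all intrinsic functions are monotone.

Order the arguments of each binary operation so that $\ell_p\ge\ell_q$. Call $p=p(j)$ the *main argument* of $j$, and $q$, if present, the *side argument*. Every factor other than a leaf is then $v_j=\psi_j(v_p)$, where $\psi_j(t)$ is one of
$$t+v_q,\qquad v_qt,\qquad \pm F(t),\qquad v_q+F(t-v_q),\tag{1}$$
and $F$ is nondecreasing. The last form represents the maximum, with $F(t)=t_+$ on $[-2^{B+1},2^{B+1}]$. Extend each $F$ continuously to $\mathbb R$ by constants.

**Lemma 1** *Let $C=2^{(B+4)N+k+1}$. For each $F$ in (1), a continuous piecewise polynomial $\Phi:\mathbb R\to\mathbb R$ with rational data can be computed in time $S^{O(1)}$ such that*
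$$1/C\le\Phi'\le C/2,\qquad|\Phi(0)|\le C/2 .$$
*Replacing each $F$ by its $\Phi$ changes $f$ by at most $\varepsilon/2$ on $Z$, and leaves all factors bounded by $C/2$.*

*Proof* Let $h=2^{-B}/C$, and let $\pi$ be a piecewise polynomial within $h/C$ of $F$ on $\mathbb R$. Put
$$\Phi(t)=\frac1h\int_t^{t+h}\pi(u)\,du+\frac{3t}{C}.$$
Since $0\le F(t+h)-F(t)\le2^Bh$, we have $1/C\le\Phi'\le2^B+5/C$ on every piece. Moreover, $|\Phi(t)-F(t)|\le3(1+|t|)/C$.

Suppose that the arguments of a factor have changed by at most $e$, where $1/C\le e\le1$. In each case of (1), the factor then changes by at most $2^{B+4}e$. By induction, $v_j$ changes by at most $2^{(B+4)j}/C\le\varepsilon/2$. □

Until the end of Sect. 4.1, $v_j$ and $\psi_j$ denote the modified functions.

**Definition 4** (*Chain*) A *link* is one of the functions $\Phi$, or a map $t\mapsto at+b$ with $|a|,|b|\le C/2$. Let $\Lambda=C^{6N}$. A *chain* on a compact interval $J$ is a composition $G$ of at most $3N$ links such that $J$ and $G(J)$ lie in $[-\Lambda/2,\Lambda/2]$. Its *gain* $\alpha\in[0,1]$ is the product of the numbers $1/C$ for its links $\Phi$ and $|a|/C$ for its affine links.

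Multiplying the bounds on the slopes gives
$$\alpha|t-t'|\le|G(t)-G(t')|\le\Lambda\alpha|t-t'|.\tag{2}$$
Thus a chain is strictly monotone if $\alpha>0$ and constant if $\alpha=0$.

### 3.2 Flat pieces

**Definition 5** (*Flatness*) Let $0\le\sigma\le1$. A real function $G$ is *$\sigma$-flat* on a compact interval $I$ if $G|_I$ extends holomorphically to
$$\{\zeta\in\mathbb C:\operatorname{dist}(\zeta,I)<10e^{-2\sigma}w(I)\}$$
with derivative $\lambda e^{\varphi}$, where $\lambda$ is a real constant and $\varphi$ is holomorphic, real on $I$, and satisfies $|\varphi|\le\sigma$. Every function is flat on a singleton.

Flatness is inherited by subintervals. Fix an integer $K\ge2$, to be chosen in Sect. 4.1, and put
$$\theta=\frac1{16K^3},\qquad\sigma_0=\frac{\theta}{3N}.$$

**Lemma 2** *Let $\sigma_1+\sigma_2\le\theta$ and $\sigma\le\theta$.*

1. *If $G_1$ is $\sigma_1$-flat on $I$ and $G_2$ is $\sigma_2$-flat on $G_1(I)$, then $G_2\circ G_1$ is $(\sigma_1+\sigma_2)$-flat on $I$.*
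2. *Let $G$ be nonconstant and $\sigma$-flat on $[a,b]$, and put*
$$g(u)=\frac{G(a+u(b-a))-G(a)}{G(b)-G(a)}.$$
*On $[0,1]$ we have $|g(u)-u|\le3\theta$, and each of $g$ and $g^{-1}$ is within $2^{-K}$ of a polynomial of degree at most $K$.*

*Proof* The first claim is trivial if $G_1$ is constant on $I$. Otherwise $w(G_1(I))\ge|\lambda_1|e^{-\sigma_1}w(I)$, while $|G_1'|\le|\lambda_1|e^{\sigma_1}$ on the convex neighborhood of Definition 5. A point at distance less than $10e^{-2\sigma_1-2\sigma_2}w(I)$ from $I$ is therefore mapped to distance less than $10e^{-2\sigma_2}w(G_1(I))$ from $G_1(I)$. The chain rule gives the claim.

For the second claim, $g'=\mu e^{\varphi}$ after rescaling the argument, and $\int_0^1g'=1$ implies $|\ln\mu|\le\sigma$. Hence $|g'-1|\le3\theta$ and $|g(\zeta)-\zeta|\le3\theta|\zeta|$ for $|\zeta|\le5$. For $|y|\le4$, the map $\zeta\mapsto y+\zeta-g(\zeta)$ is a contraction of this disk. Thus $g$ and $g^{-1}$ are holomorphic and bounded by 5 on the open disk of radius 4. By Cauchy's estimates, their Taylor polynomials of degree $K$ have error at most $\frac53 4^{-K}\le2^{-K}$ on $[0,1]$. □

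**Lemma 3** *For each $\Phi$ and each integer $0\le r\le3N$, the interval $[-C^r,C^r]$ can be divided in time $(S+K)^{O(1)}$ into rational intervals on which $\Phi$ is $\sigma_0$-flat.*

*Proof* Treat each polynomial piece separately. On it $\pi=\Phi'$ is a polynomial of some degree $d$, and $\pi\ge1/C$. Accept an interval with midpoint $c$ and width $w$ if
$$\sum_{i\ge1}\frac{|\pi^{(i)}(c)|}{i!}(11w)^i\le\frac{\sigma_0}2\,\pi(c),\tag{3}$$
and bisect it otherwise. If (3) holds, then $|\pi(\zeta)/\pi(c)-1|\le\sigma_0/2$ for $|\zeta-c|\le11w$, which implies flatness.

The coefficients in (3) have polynomially bounded logarithms, and $\pi(c)\ge1/C$. Hence there are only polynomially many generations of bisection. If all complex roots of $\pi$ have distance at least $R$ from $c$, the left side of (3) is at most $\pi(c)((1+11w/R)^d-1)$. Thus (3) holds for $R\ge44dw/\sigma_0$. In each generation, at most $d(88d/\sigma_0+1)$ intervals are therefore bisected. □

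### 3.3 Evaluation of a chain and of its inverse

Choose rational numbers $0=u_0<\dots<u_K=1$ of bit length $O(\log K)$ within $\theta$ of the Chebyshev points $(1-\cos(s\pi/K))/2$. Let $W_s=[u_s-3\theta,u_s+3\theta]\cap[0,1]$. The Chebyshev points are at least $K^{-2}$ apart, so the $W_s$ are at least $\theta$ apart. For any $\nu_s\in W_s$ and any polynomial $P$ of degree at most $K$,
$$\|P\|:=\max_{[0,1]}|P|\le2K\max_s|P(\nu_s)|.\tag{4}$$
Indeed, the Lebesgue constant of the Chebyshev points is at most $1+\frac2\pi\ln(K+1)\le K$ [20, Theorem 15.2]. Markov's inequality $\|P'\|\le2K^2\|P\|$ then gives $\|P\|\le K\max_s|P(\nu_s)|+8K^3\theta\|P\|$.

**Definition 6** (*Table*) Let $G$ be a chain on $J$ with $m$ links and gain $\alpha$. A *partition* for $G$ is a sequence $t_0\le\dots\le t_M$, with $J=[t_0,t_M]$, such that $G$ is $m\sigma_0$-flat on each *cell* $[t_{i-1},t_i]$. Its *sample points* are $t_{is}=t_{i-1}+u_s(t_i-t_{i-1})$. A *$\delta$-table* of $G$ is a pair of arrays $(\tilde t,\tilde y)$, with entries in $[-\Lambda,\Lambda]$, such that for some partition
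$$\alpha|\tilde t_{is}-t_{is}|\le\delta,\qquad|\tilde y_{is}-G(t_{is})|\le\delta,\qquad1\le i\le M,\quad0\le s\le K.$$

The weight $\alpha$ is needed because a multiplier $v_q(\mathbf z)$ may be tiny or zero. The sample points then cannot be located accurately, but by (2) their location matters correspondingly less.

In the next two lemmas, $\Gamma=21\bar MK\Lambda$, where $\bar M$ bounds the number of cells of all tables involved. A network is called a *module* if it has the following properties:

- Its depth is bounded by an absolute constant.
- It can be constructed in time polynomial in $S+K+\bar M$.
- For inputs in $[-\Lambda,\Lambda]$, its outputs lie in $[-\Lambda,\Lambda]$, and it is $V$-bounded with $\log V$ polynomial in $S+K+\bar M$.

**Lemma 4** *For each $M\le\bar M$ there is a module $E$ with the following property. Let $(\tilde t,\tilde y)$ be a $\delta$-table with $M$ cells of any chain $G$ on $J$, where $\delta\ge2^{-K}\Lambda$. Let $\xi,\tilde\xi\in[-\Lambda,\Lambda]$.*

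1. *If $\xi\in J$ and $\alpha|\tilde\xi-\xi|\le\delta$, then $|E(\tilde\xi;\tilde t,\tilde y)-G(\xi)|\le\Gamma\delta$.*
2. *If $\alpha>0$ and $|\tilde\xi-\xi|\le\delta$, then $\alpha\,|E(\tilde\xi;\tilde y,\tilde t)-G^{-1}([\xi]_{G(J)})|\le\Gamma\delta$.*

*Proof* Let $\rho(a,b)=[ab/(b^2+4^{-K})]_{[0,1]}$. For arrays $\tilde x$ of abscissae and $\tilde H$ of ordinates, put
$$\tilde\Delta_i=\tilde x_{iK}-\tilde x_{i0},\qquad\omega_i=\rho(\tilde\xi-\tilde x_{i0},\tilde\Delta_i),\qquad\nu_{is}=[\rho(\tilde x_{is}-\tilde x_{i0},\tilde\Delta_i)]_{W_s}.$$
Let $P_i$ be the polynomial of degree at most $K$ with $P_i(\nu_{is})=\tilde H_{is}$, and define
$$E(\tilde\xi;\tilde x,\tilde H)=\Big[\tilde H_{10}+\sum_{i=1}^M\big(P_i(\omega_i)-\tilde H_{i0}\big)\Big]_{[-\Lambda,\Lambda]}.$$
With $P_i$ written in Lagrange form, this is a module, because $|\nu_{is}-\nu_{is'}|\ge\theta$ for $s\ne s'$.

We prove both claims at once. Let $H$ be the function to be evaluated, $\lambda$ its Lipschitz constant, and $x_{is}$ the exact abscissae. Let $\delta_x$ bound the errors of $\tilde x$ and $\tilde\xi$, and let $\delta_H$ bound the errors of $\tilde H$. By (2), we can take these as follows.

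| Case | $H$ | $x_{is}$ | $\lambda$ | $\delta_x$ | $\delta_H$ |
|---|---|---|---|---|---|
| Claim 1, $\alpha>0$ | $G$ | $t_{is}$ | $\Lambda\alpha$ | $\delta/\alpha$ | $\delta$ |
| Claim 1, $\alpha=0$ | $G$ | $t_{is}$ | $0$ | $2\Lambda$ | $\delta$ |
| Claim 2 | $G^{-1}$ | $G(t_{is})$ | $1/\alpha$ | $\delta$ | $\delta/\alpha$ |

In each case $\lambda\delta_x\le\Lambda\delta_H$, $\;2^{-K}\le\delta_x$ and $2^{-K}\Lambda\le\delta_H$.

Fix $i$, and let $\Delta=x_{iK}-x_{i0}$ and $h_i(u)=H(x_{i0}+u\Delta)$. If $\Delta\neq0$, put
$$\omega_i^*=[(\xi-x_{i0})/\Delta]_{[0,1]},\qquad\nu_{is}^*=(x_{is}-x_{i0})/\Delta.$$
Then $\nu_{is}^*$ equals $u_s$ in Claim 1 and $g(u_s)$ in Claim 2, with $g$ as in Lemma 2. Hence $\nu_{is}^*\in W_s$. If $\Delta=0$, put $\omega_i^*=\omega_i$ and $\nu^*_{is}=\nu_{is}$. We claim that
$$|\Delta|\,|\omega_i-\omega_i^*|\le6\delta_x,\qquad|\Delta|\,|\nu_{is}-\nu_{is}^*|\le6\delta_x.\tag{5}$$

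This is trivial if $|\Delta|\le6\delta_x$. Otherwise assume, by symmetry, that $\Delta>6\delta_x$. The number $\Delta'=\tilde\Delta_i+4^{-K}/\tilde\Delta_i$ is then positive and within $3\delta_x$ of $\Delta$. Writing $\operatorname{mid}$ for the median, we have
$$\Delta'\omega_i=\operatorname{mid}\{0,\tilde\xi-\tilde x_{i0},\Delta'\},\qquad\Delta\omega_i^*=\operatorname{mid}\{0,\xi-x_{i0},\Delta\}.$$
These differ by at most $3\delta_x$, which gives the first inequality. The second follows in the same way, since projection onto $W_s$ does not increase the distance from $\nu_{is}^*$.

The function $h_i$ has Lipschitz constant at most $\lambda|\Delta|$, and $h_i(\nu_{is}^*)=H(x_{is})$. By (5),
$$|h_i(\nu_{is})-\tilde H_{is}|\le7\Lambda\delta_H,\qquad|h_i(\omega_i)-h_i(\omega_i^*)|\le6\Lambda\delta_H.$$
By Lemma 2, $h_i$ is within $2^{-K}\Lambda\le\delta_H$ of a polynomial $P$ of degree at most $K$. Inequality (4) gives $\|P_i-P\|\le16K\Lambda\delta_H$. Hence $P_i(\omega_i)-\tilde H_{i0}$ is within $20K\Lambda\delta_H$ of $h_i(\omega_i^*)-h_i(0)$.

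Finally, the exact abscissae are monotone. Therefore the sum
$$H(x_{10})+\sum_i\big(h_i(\omega_i^*)-h_i(0)\big)$$
telescopes to $G(\xi)$ in Claim 1 and to $G^{-1}([\xi]_{G(J)})$ in Claim 2. This value lies in $[-\Lambda,\Lambda]$, so the error of $E$ is at most $21MK\Lambda\delta_H\le\Gamma\delta_H$. □

### 3.4 Composition of chains

We next show that the numbers of cells add under composition. The reason is that a breakpoint has only one preimage under a strictly monotone function.

**Lemma 5** *Let $G_1$ and $G_2$ be chains on $J_1$ and $J_2\supset G_1(J_1)$, with at most $3N$ links in total. Let $\delta\ge2^{-K}\Lambda$. From $\delta$-tables of $G_1$ and $G_2$ with $M_1$ and $M_2$ cells, a module computes a $\Gamma^3\delta$-table of $G_2\circ G_1$ on $J_1$ with $M_1+M_2-1$ cells. The module depends on the chains only through $M_1$ and $M_2$.*

*Proof* Denote the tables by $(\tilde t^1,\tilde y^1)$ and $(\tilde t^2,\tilde y^2)$, the underlying partitions by $t^1$ and $t^2$, and the gains by $\alpha_1$ and $\alpha_2$. The composition has gain $\alpha=\alpha_1\alpha_2$. For $1\le l<M_2$ let
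$$s_l=G_1^{-1}\big([t_l^2]_{G_1(J_1)}\big)$$
if $\alpha_1>0$, and let $s_l$ be any point of $J_1$ otherwise. Sort the points $t_0^1,\dots,t^1_{M_1}$ and the $s_l$ together, keeping repetitions. Each of the resulting $M_1+M_2-1$ cells lies in a cell of $G_1$ and is mapped by $G_1$ into a cell of $G_2$. By Lemma 2, this is a partition for $G_2\circ G_1$.

The module first computes $\tilde s_l=E(\tilde t^2_{lK};\tilde y^1,\tilde t^1)$. If $\alpha>0$, Claim 2 of Lemma 4, with $\delta/\alpha_2$ in place of $\delta$, gives $\alpha|\tilde s_l-s_l|\le\Gamma\delta$. If $\alpha=0$, this inequality is trivial.

The module then sorts the $\tilde s_l$ together with $\tilde t^1_{10},\tilde t^1_{1K},\dots,\tilde t^1_{M_1K}$, and forms the convex combinations of neighbors with the weights $u_s$. For each sample point $x$ of the new partition, this gives a number $\tilde x$ with $\alpha|\tilde x-x|\le\Gamma\delta$.

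Next let $\tilde x'=E(\tilde x;\tilde t^1,\tilde y^1)$. If $\alpha_2>0$, Claim 1 of Lemma 4, with $\Gamma\delta/\alpha_2$ in place of $\delta$, gives
$$\alpha_2|\tilde x'-G_1(x)|\le\Gamma^2\delta.$$
If $\alpha_2=0$, this is again trivial. By one more application of Claim 1, $E(\tilde x';\tilde t^2,\tilde y^2)$ is within $\Gamma^3\delta$ of $G_2(G_1(x))$. □

## 4 Convergence rate of rational estimators

### 4.1 Reduction of the depth

**Theorem 1** *Let $f$ have a factorization of length $L$ satisfying Assumption 1. In time $S^{O(1)}$ one can construct a network of depth $O(\log L)$ which is $2^{S^{O(1)}}$-bounded on $Z$ and whose output is within $\varepsilon$ of $f$ on $Z$.*

*Proof* By Lemma 1, it suffices to approximate the modified $v_N$ within $\varepsilon/2$. We describe a network that does not depend on $\mathbf z$ and analyze it at a fixed $\mathbf z\in Z$.

By (1), each $\psi_j$ is a composition of three links, some of which may be the identity. Every link maps $[-C^r,C^r]$ into $[-C^{r+1},C^{r+1}]$. Let $J_i=[-C^{3i},C^{3i}]$, and consider the three links of $\psi_j$ on the intervals with $r=3p,\,3p+1,\,3p+2$. Then $\psi_j$ maps $J_p$ into $J_j$.

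For a link $\Phi$, Lemma 3 provides an exact table consisting of constants. An affine link needs one cell. If its coefficients are known within $\delta$, then evaluation at the sample points, followed by projection onto $[-\Lambda,\Lambda]$, gives a $\Gamma\delta$-table. Hence a bounded number of modules computes a table of $\psi_j$ from an approximate value of the side argument. Since the numbers of cells add, all tables below have at most $\bar M=(S+K)^{O(1)}$ cells.

Call $(i,j)$ a *segment* if $i$ is reached from $j$ by passing one or more times to the main argument. Its *weight* is $\ell_j-\ell_i$. The composition of the maps $\psi$ along it is a chain $G_{ij}$ on $J_i$, with $G_{ij}(J_i)\subset J_j$ and $G_{ij}(v_i)=v_j$. There are fewer than $N^2$ segments.

A segment of weight $W$ is split as follows. Let $c$ be the first index on the way from $i$ to $j$ with $\ell_c-\ell_i>W/2$. Then
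$$G_{ij}=G_{cj}\circ\psi_c\circ G_{i,p(c)},\tag{6}$$
and each of the two outer terms is either absent or belongs to a segment of weight at most $W/2$.

The network has stages $r=0,1,\dots,\lceil\log L\rceil$. Each stage consists of two steps.

*Step 1: values of all factors with $\ell_j\le2^r$.* The leaves are known exactly. For any other $j$, take the segment $(i,j)$ in which $i$ is a leaf, and split it by (6). The outer tables are available from stage $r-1$. So is the value of the side argument $q$ of $c$, if there is one, because $2\ell_q<\ell_c\le2^r$. Lemma 5 gives a table of $G_{ij}$, and Lemma 4 evaluates it at $v_i$.

*Step 2: tables of all segments of weight at most $2^r$.* Use (6) and Lemma 5 again. Any outer tables are available from stage $r-1$. The side argument satisfies $\ell_q<\ell_c-\ell_{p(c)}\le2^r$, so its value is available from Step 1.

A path through one stage meets a bounded number of modules. Hence the depth is $O(\log L)$. The error bound starts at $2^{-K}\Lambda$ and is multiplied by $\Gamma^{O(1)}$ in each of at most $N+1$ stages. The final error is thus at most
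$$\Gamma^{O(N)}2^{-K}\Lambda .$$
Since $\log\Gamma\le S^{O(1)}+O(\log K)$, a choice $K=S^{O(1)}$ makes this at most $\varepsilon/2$. The bounds on the construction time and on the values follow from those for the modules. □

### 4.2 Removal of the maxima

The next lemma is a variant of Newman's construction [16], in a form similar to that used in [1].

**Lemma 6** *For integers $m,V,\kappa\ge1$ there is a network without maxima which is defined on $\mathbb R^m$ and is within $2^{-\kappa}$ of $\max_iy_i$ on $[-V,V]^m$. It has bounded depth and can be constructed in time polynomial in $m+\log V+\kappa$.*

*Proof* Let $b=\lceil\log2V\rceil$, let $r$ be a positive integer, and put
$$A(t)=\prod_{j=-\kappa-1}^{b}(2^j+t)^{2r},\qquad H(t)=\frac{A(t)}{A(t)+A(-t)}\in[0,1].$$
For $t\ge0$ we have $H(t)\ge1/2$. For $2^{-\kappa-1}\le t\le2V$, some $j$ in the product satisfies $t\le2^j\le2t$, and hence $H(-t)\le9^{-r}$.

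Take the average of the $y_i$ with the weights $\prod_lH(y_i-y_l)$. A maximal entry has weight at least $2^{-m}$. An entry at least $2^{-\kappa-1}$ below the maximum has weight at most $9^{-r}$. The error is therefore at most $2^{-\kappa-1}+2Vm2^m9^{-r}$, and $r=O(m+\log V+\kappa)$ suffices. □

**Theorem 2** *Let $f$ have a factorization of length $L$ satisfying Assumption 1. There are integer polynomials $P,Q$, with degrees and coefficient bit lengths at most $S^{O(\log L)}$, such that $Q>0$ on $Z$ and*
$$\frac{P(\mathbf z)}{Q(\mathbf z)}-\varepsilon\le f(\mathbf z)\le\frac{P(\mathbf z)}{Q(\mathbf z)}+\varepsilon,\qquad\forall\mathbf z\in Z.$$
*They can be computed in time $S^{O(n\log L)}$.*

*Proof* Take the network of Theorem 1 for the tolerance $\varepsilon/2$. Let it have size $s$ and depth $d$, and let it be $V$-bounded. If the arguments of a gate change by at most $e\le1/(2V)$, the gate remains defined, and its value changes by at most $Ae$, where $A=2s(V+1)^{s+2}$.

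Replace every maximum by the network of Lemma 6 for the range $V+1$. By induction on the depth, all values change by at most $(A+1)^d2^{-\kappa}$, provided this number is at most $1/(2V)$. Some $\kappa=S^{O(1)}$ makes it smaller than both $1/(2V)$ and $\varepsilon/2$.

The new network has size $s'=S^{O(1)}$, has depth $O(\log L)$, and contains only sums, products and reciprocals. Write each gate as a quotient of integer polynomials whose denominator is positive on $Z$, using $PQ/P^2$ for the reciprocal of $P/Q$. Consider the degrees and the logarithms of the sums of absolute values of the coefficients. A common bound on these grows by a factor $O(s')$ per layer, and so ends at $D=S^{O(\log L)}$. Each polynomial has at most $(D+1)^n$ coefficients, which gives the time bound. □

The diameter of the host set enters only through $B$, i.e., through the logarithms of the bounds on the factors and of the Lipschitz constants.

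*Example 1* Let $x_0=0$ and $x_{t+1}=\tanh(a_t(\mathbf z)x_t+b_t(\mathbf z))$, where $a_t,b_t$ are affine, and let $f=x_T$. Here $L=O(nT)$. Replacing each $\tanh$ by a rational function gives the degree bound $S^{O(T)}$, whereas Theorem 2 gives $S^{O(\log nT)}$. For wide expressions with few layers, direct replacement as in [19] can be the better choice.

## 5 Global optimization and envelopes

We use the following result of Renegar [18]. The solvability of $s$ integer polynomial inequalities of degree at most $D\ge2$ in $n$ real variables can be decided in time $(sD)^{O(n)}$, multiplied by a polynomial in the bit length of the coefficients.

**Theorem 3** *Let $f_0,\dots,f_m$ be factors of a factorization of length $L$ satisfying Assumption 1. Consider the program*
$$\min\{f_0(\mathbf z):\ \mathbf z\in Z,\ f_i(\mathbf z)\le0,\ i=1,\dots,m\}.$$
*In time $S^{O(n\log L)}$, a deterministic algorithm either correctly reports infeasibility, or returns a lower bound $b$ on the optimal value and a rational point $\hat{\mathbf z}\in Z$ such that*
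$$f_0(\hat{\mathbf z})\le b+\varepsilon,\qquad f_i(\hat{\mathbf z})\le\varepsilon,\quad i=1,\dots,m.$$

*Proof* Let $e=\varepsilon/4$. By Theorem 2, compute rational functions $R_i$ within $e$ of $f_i$. The set
$$\Omega=\{\mathbf z\in Z:R_i(\mathbf z)\le e,\ i=1,\dots,m\}$$
contains all feasible points. It is described by polynomial inequalities, since the denominators are positive. If $\Omega$ is empty, report infeasibility.

Otherwise, bisection finds a number $c$ such that $\Omega'=\Omega\cap\{R_0\le c\}$ is nonempty and $\Omega\cap\{R_0\le c-e\}$ is empty. Then $b=c-2e$ is a lower bound.

Now bisect the edges of $Z$ cyclically, always keeping a half that meets $\Omega'$. In the maximum norm, all factors have Lipschitz constant at most $M_f=2^{(B+1)N}$. After $S^{O(1)}$ steps, the center $\hat{\mathbf z}$ of the box is within $e/M_f$ of $\Omega'$. Hence $f_i(\hat{\mathbf z})\le3e$ for $i\ge1$, and $f_0(\hat{\mathbf z})\le c+2e=b+\varepsilon$. Each of the $S^{O(1)}$ decisions takes time $S^{O(n\log L)}$. □

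No smoothness, constraint qualification or isolation of minimizers is required. The same cost suffices for the tightest convex relaxation, on boxes of any size.

**Corollary 1** *Let $f$ be as in Theorem 2. Let the box $Y\subset Z$ and the point $\mathbf z\in Y$ have rational data of bit length $O(B)$. The convex and concave envelopes of $f$ on $Y$ can be evaluated at $\mathbf z$ within $\varepsilon$ in time $S^{O(n\log L)}$.*

*Proof* It suffices to treat the convex envelope. Its value at $\mathbf z$ is the minimum of $\int f\,d\mu$ over the probability measures $\mu$ on $Y$ with mean $\bar\mu=\mathbf z$. Let
$$\chi(\mathbf a)=\min_{\mathbf y\in Y}\{f(\mathbf y)+\mathbf a^T(\mathbf z-\mathbf y)\}.$$
By the minimax theorem,
$$\max_{\|\mathbf a\|_\infty\le M_f}\chi(\mathbf a)=\min_\mu\Big\{\int f\,d\mu+M_f\|\mathbf z-\bar\mu\|_1\Big\},$$
where now $\mu$ has arbitrary mean. Contracting each coordinate toward the appropriate endpoint of $Y$ moves the mean to $\mathbf z$, with average $\ell_1$-displacement $\|\mathbf z-\bar\mu\|_1$. The right side therefore equals the envelope.

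Replace $f$ by a rational function within $\varepsilon/2$. This changes $\chi$ by at most $\varepsilon/2$. The new $\chi$ is concave and Lipschitz continuous, and bisection with Renegar's algorithm evaluates it to any accuracy. The ellipsoid method maximizes such a function over a cube within $\varepsilon/2$ in oracle-polynomial time [8, Theorem 4.3.13]. □

The estimators also bound the number of basins that are visible at tolerance $\varepsilon$.

**Corollary 2** *Let $f$ be as in Theorem 2, and let $c\in\mathbb R$. At most $S^{O(n\log L)}$ connected components of $\{\mathbf z\in Z:f(\mathbf z)\le c+\varepsilon\}$ contain a point with $f\le c$.*

*Proof* Take $P/Q$ within $\varepsilon/2$ of $f$. Each component in question contains a component of $\{\mathbf z\in Z:P\le(c+\varepsilon/2)Q\}$. By Milnor [13], a set in $\mathbb R^n$ defined by weak polynomial inequalities whose degrees sum to $D$ has at most $(D+2)^n$ components. □

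The following instance of the cluster effect [7] shows that relaxing the objective and the constraints on boxes cannot achieve the bound of Theorem 3, even with envelopes.

*Example 2* Let $g(\mathbf z)=z_1^2+z_2^2-1$, and minimize $-g$ subject to $g\le0$ on $[-1,1]^2$. On a box $Y=[\mathbf z^L,\mathbf z^U]$, every convex underestimator of $-g$ is at most
$$-g(\mathbf z)-\sum_i(z_i-z_i^L)(z_i^U-z_i),$$
because this function is affine and equals $-g$ at the vertices. If the lower bound on $Y$ is at least $-\varepsilon$, every point of the unit circle in $Y$ is therefore within $\sqrt\varepsilon$ of a vertex. Hence $\Omega(2^{k/2})$ boxes are needed.

## 6 Sharpness of the bounds

Iterated zigzag functions are a familiar source of lower bounds, e.g., [19]. The additional observation here is that a zigzag with arbitrarily many teeth needs only *two* occurrences of its argument.

**Lemma 7** *For each integer $m\ge1$ there is a function $h:[0,1]\to[0,1]$ such that, for $0\le j\le4m$,*
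$$h\Big(\frac j{4m}\Big)\le\frac14\quad(j\text{ even}),\qquad h\Big(\frac j{4m}\Big)\ge\frac34\quad(j\text{ odd}).$$
*It is given by an expression tree in $+,\times,\exp,\ln$ with $O(m)$ nodes, in which the variable occurs twice. Assumption 1 holds with $B=O(m^2)$.*

*Proof* Let $\lambda(y)=\max\{y,2y\}$ and $c_j=\lceil3j/2\rceil$. For $0\le j<4m$ put
$$g_j(y)=c_j+\lambda(y-c_j)\quad(j\text{ even}),\qquad g_j(y)=c_j-\tfrac12\lambda(c_j-y)\quad(j\text{ odd}).$$
Each $g_j$ is the identity below $c_j$ and has slope $2$ or $1/2$ above it. By induction, $G_j=g_j\circ\dots\circ g_0$ has kinks at $0,\dots,j$ and slopes $1,2,1,2,\dots$ from left to right. Let $G=G_{4m-1}$. Then $G(j)=\lceil3j/2\rceil$ for $0\le j\le4m$. Consequently,
$$h_0(t)=\tfrac18+\tfrac34\big(2G(4mt)-12mt\big)$$
takes the values $1/8$ and $7/8$ alternately at the points $j/(4m)$ and is affine in between.

Define $h$ by replacing $\lambda$ with
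$$\lambda_\beta(y)=\frac1\beta\ln\Big(\exp\big(2\ln(1+e^{\beta y})\big)-1\Big),\qquad\beta=192m.$$
In this expression $y$ occurs once. Since $\lambda_\beta(y)=y+\beta^{-1}\ln(2+e^{\beta y})$, we have $|\lambda_\beta-\lambda|\le2/\beta$.

Make the replacements in the order $j=0,1,\dots$. The remaining maps compose to $G\circ G_j^{-1}$, which has Lipschitz constant at most 2. Thus $G$ changes by at most $16m/\beta$ in total, and $|h-h_0|\le1/8$. All arguments of $\exp$ have absolute value $O(m^2)$, and all arguments of $\ln$ lie between $2^{-O(m^2)}$ and $2^{O(m^2)}$. This gives the bound on $B$. □

Let $m=2^d$, and let $h^r$ denote the $r$-fold iterate of $h$. One application of $h$ turns the length $\ell$ into $2\ell+O(m)$. Hence $h^r$ has length $O(4^d)$ for $r\le d$.

The image under $h$ of each cell $[j/(4m),(j+1)/(4m)]$ contains $[1/4,3/4]$. For $0\le a<m$, let $I_a$ be the cell with $j=m+2a$. These cells lie in $[1/4,3/4]$, and any two of them have another cell between them. Choosing preimages backward, we find for each word $\mathbf a\in\{0,\dots,m-1\}^d$ a point $t_{\mathbf a}$ with
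$$h^r(t_{\mathbf a})\in I_{a_r}\quad(0\le r<d),\qquad h^d(t_{\mathbf a})=\tfrac14.\tag{7}$$

**Theorem 4** *For all $n,d\ge1$ there is a function $f\ge0$ on $[0,1]^n$, factorable with $+,\times,\exp,\ln$ and satisfying Assumption 1 with $N,B,L=O(n4^d)$, which has the following properties.*

1. *At least $2^{nd^2}$ components of $\{f\le1/8\}$ contain a zero of $f$.*
2. *If $P,Q$ are polynomials with $Q>0$ and $|f-P/Q|\le1/16$ on $[0,1]^n$, then $\max\{\deg P,\deg Q\}\ge2^{d^2}$.*

*For $n\le2^d$, these bounds are $L^{\Omega(n\log L)}$ and $L^{\Omega(\log L)}$, respectively.*

*Proof* Let $f(\mathbf z)=\sum_i(h^d(z_i)-1/4)^2$, with the squares written as products. It vanishes at the $2^{nd^2}$ points whose coordinates are all of the form $t_{\mathbf a}$.

Suppose that the words $\mathbf a$ and $\mathbf a'$ differ in position $r$. The image under $h^r$ of the interval between $t_{\mathbf a}$ and $t_{\mathbf a'}$ contains a cell. All later images therefore contain $[1/4,3/4]$, so $h^d=3/4$ somewhere in that interval. It follows that every connected set containing two of the above zeros has a point with $f\ge1/4$. This proves the first claim.

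On a line in the direction of $z_1$ through one of these zeros, $8P-Q$ changes sign at least $2(2^{d^2}-1)\ge2^{d^2}$ times. This proves the second claim. □

The *exponential time hypothesis* (ETH) [9] states that, for some $\delta>0$, the satisfiability of 3-CNF formulas with $\nu$ variables cannot be decided in time $O(2^{\delta\nu})$.

**Theorem 5** *Assume ETH. There is a constant $c>0$ such that the following holds for every fixed $n\ge1$. Consider factorizations on $[0,1]^n$ in $+,\times,\exp,\ln$ that satisfy Assumption 1 with $N,B\le L$. No algorithm distinguishes $\min f\le1/4$ from $\min f\ge1$ for all of them in time $O(L^{cn\log L})$.*

*Proof* Take a formula with $\nu$ variables and $\mu\le8\nu^3$ clauses of three literals each. Let $d=\lceil\sqrt{\nu/n}\,\rceil$ and $m=2^d$.

For $0\le s<d$, take a piecewise affine function from $[0,1]$ to $[0,1]$, with Lipschitz constant at most $4m$, which equals the $s$th binary digit of $a$ on each $I_a$. Let $b_s$ be its Bernstein polynomial of degree $(32m)^2$. Then $b_s$ maps $[0,1]$ into $[0,1]$ and has error at most $4m/(2\cdot32m)=1/16$.

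Assign to the Boolean variables distinct triples $(i,r,s)$ with $1\le i\le n$ and $0\le r,s<d$. Represent each variable by $x=b_s(h^r(z_i))$. Call $1-x$ the *defect* of its positive literal and $x$ the defect of its negative literal. Define
$$f(\mathbf z)=\sum_{\text{clauses}}\big(8\times\text{product of the three defects}\big)^{\lceil\log4\mu\rceil}.$$

Suppose that the formula is satisfiable. By (7), some $\mathbf z$ encodes a satisfying assignment. At this point every clause has a defect of at most $1/16$, so $f(\mathbf z)\le1/4$. Suppose instead that the formula is unsatisfiable. At any $\mathbf z$, rounding the values $x$ falsifies some clause. Its three defects are at least $1/2$, so $f(\mathbf z)\ge1$.

Write all powers as products, and add zero repeatedly until $N,B\le L$. The length and the construction time are $(m\nu)^{O(1)}$. For large $\nu$ they are thus at most $2^{c_1d}$, with an absolute constant $c_1$, and moreover $nd^2\le2\nu$. An algorithm as in the statement would decide satisfiability in time $2^{o(\nu)}+O(2^{2cc_1^2\nu})$. For $2cc_1^2<\delta$ this contradicts ETH. □

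Theorem 5 also restricts the constants in convergence order estimates. Suppose that a bounding method runs in polynomial time and underestimates the minimum on a box $Y$ by at most $\tau w(Y)^\beta$, with $\beta>0$ fixed. Apply it to $f(2^L\mathbf z)$ on $Y=[0,2^{-L}]^n$, for which $N$, $B$ and the length are $O(L)$. If $\tau=2^{o(L)}$, it distinguishes the two cases. Under ETH, therefore, no such method has a subexponential worst-case constant $\tau$, whatever its order.

## 7 Conclusions and future work

Under Assumption 1, the worst-case cost of factorable global optimization grows only quasi-polynomially with the length of the written-out expression. Deep nesting alone does not cause exponential cost. The exponent is governed by the logarithm of the length, which becomes large only through nested reuse of subexpressions or nested nonmonotone functions. Table 1 collects the results.

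**Table 1** Worst-case bounds under Assumption 1, with $N$, $B$ and $\log(1/\varepsilon)$ polynomial in $L$

| Quantity | Upper bound | Lower bound (each fixed $n$) |
|---|---|---|
| Degree of rational estimators | $L^{O(\log L)}$ | $L^{\Omega(\log L)}$ |
| Basins in the sense of Corollary 2 | $L^{O(n\log L)}$ | $L^{\Omega(n\log L)}$ |
| Time for minimization within $\varepsilon$ | $L^{O(n\log L)}$ | $L^{\Omega(n\log L)}$ under ETH |

The constants in the exponents are large, and the algorithm is not proposed as a replacement for existing solvers. Sharpness is claimed for the dependence on $L$ and $n$, and not for the dependence on $\varepsilon$ at fixed length.

Two questions remain. The first is whether tables of monotone chains can tighten McCormick relaxations of deeply nested models at a practical cost. The second is whether the bound of Corollary 2 for expressions in $\exp$ and $\ln$ can be made independent of $B$ and $\varepsilon$, as Khovanskii's exponential bound is.
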